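# Peer Prediction with Heterogeneous Questions and Cross-Question Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who answers many different questions about one place can fake the subjective answers out of the factual ones. We study peer prediction when every answer may depend on every signal. Consider a form of $d$ independent yes/no questions, each with its own unknown distribution on signal pairs, whose entries and covariance are at least $\gamma$. We give a detail-free mechanism that is exactly strong truthful with $\mathrm{poly}(d,1/\gamma)$ agents, who are paired at random on *ex ante* identical places and complete one form each. Payments lie in $[0,1]$, and every joint deviation loses at least $\gamma^{12}/84$ times its fraction of false answers, measured up to a common relabeling. The main idea is to subtract from a correlated agreement score its own variance. We also show that no such polynomial guarantee is possible with a fixed number of agents, or with unrestricted correlation between questions.

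## 1 Introduction

Peer prediction rewards unverifiable reports by comparing them with one another. Mandal et al. (2016) pointed out that the tasks on a real platform are not alike. A visitor to a restaurant is asked both whether it has WiFi and whether it is noisy, and people agree far more on the first question than on the second. Their data contain about a hundred questions per region and business type. Their correlated agreement-heterogeneous (CAH) mechanism accounts for these differences, but its analysis requires an agent to apply one rule to each signal separately. They leave other strategies open.

Heterogeneity is what makes other strategies attractive. Users who copy a factual answer into a subjective question do less work and agree more often. If the platform checks for copying, they can report a parity of factual answers, or any other function of them.

Known mechanisms can resist this by treating a form of $d$ yes/no questions as one signal with $2^d$ values. The price is either exponentially many places, or a reward per question that is exponentially small compared with the range of payments. We show that this price can be avoided when the questions are independent, as in the main model of Mandal et al., and each carries some noise.

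The reason is that faked answers inherit the noise of the signals from which they were made. Two users who happen to disagree on a factual question will also tend to disagree on everything derived from it. Faking can therefore raise the mean of their total agreement, but it also raises the variance. We prove that, with suitable scores, twice the mean minus the variance is largest at truthful reporting, among all strategies that the two users could share. The results are as follows.

- **Known distributions (Theorem 2).** Suppose the questions are independent, with full support and positive semidefinite delta matrices. Then two places suffice for informed truthfulness against all symmetric strategy profiles, for any number of signals. Payments are $O(d^2)$, and the reward for each question does not shrink with $d$.

- **Unknown distributions (Theorem 4, the main result).** Suppose the questions are independent and binary, with entries and covariances at least $\gamma$. Then a randomly paired crowd of $\mathrm{poly}(d,1/\gamma)$ agents suffices for exact strong truthfulness against all profiles, symmetric or not. The loss is proportional to the fraction of false answers, with a constant independent of $d$. The mechanism runs in polynomial time and uses only statistics of pairs of questions.

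- **Limits (Proposition 6 and Theorem 7).** Without independence, or without noise, bounded payments and inverse-polynomial incentives require exponentially many places. A crowd is also essential. With any fixed number of agents, at $\gamma=\Theta(d^{-1/6})$, they require $\exp(\Omega(d^{1/12}))$ places, even if the distributions are known.

### Related Work

We discuss mechanisms that ask only for signals. Miller et al. (2005) make truthful reporting an equilibrium when the distribution is known. Dasgupta and Ghosh (2013) use several tasks to remove profitable coordinated misreports. Shnayder et al. (2016) extend this to the correlated agreement (CA) mechanism, which Mandal et al. (2016) adapt to heterogeneous tasks and Agarwal et al. (2017) to heterogeneous agents. Kamble et al. (2015) and Radanovic et al. (2016) use a large population in which each agent may answer just once, as we do.

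Kong and Schoenebeck (2019) pay mutual information. Schoenebeck and Yu (2021) pay a variational lower bound on it, so that errors in learning the score can only lower the payment. We use the same principle. However, a likelihood ratio on whole forms has range exponential in $d$, and a bounded measure such as that of CA saturates exponentially fast.

The determinant mechanism of Kong (2020) is detail-free and exactly truthful, and needs $2^{d+1}$ places when applied to whole forms. Kong (2026) shows that this count is optimal for nonzero expected payments that vanish on independent reports and are monotone under garbling at every distribution; see also Aznag et al. (2026). That mechanism is dominantly truthful, which we do not claim for ours.

Zhang and Schoenebeck (2023) and Frongillo (2026) let a report depend on all of an agent's signals, for tasks that are *ex ante* identical. Frongillo shows that the determinant mechanism then loses informed truthfulness. Gao et al. (2019) identify the danger of cheap signals. Kong and Schoenebeck (2018) respond by paying conditional mutual information, and Yu and Zhang (2026) by auditing against cheap signals that the designer can sample. In our setting the cheap signals are arbitrary functions of the other questions, and the designer observes none of them. We know of no earlier mechanism of polynomial size that gives each question an inverse-polynomial reward against such coordinated deviations.

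Several of our tools are classical. The mean-minus-variance objective is the variational form of a $\chi^2$ divergence, here restricted to a cone of scores. Its analysis combines the projection of Hájek (1968) with the tensor expansion behind Witsenhausen (1975); see Beigi and Gohari (2015) for other additive measures of correlation. Section 3.2 also uses a version of the soft-HGR objective of Wang et al. (2019) and the theorem of Friedgut, Kalai and Naor (2002).

## 2 Heterogeneous, Multi-Question Peer Prediction

A *form* has $d$ questions, each with $n$ possible signals. Two agents who visit the same place can obtain signal vectors $X,Y\in[n]^d$. The pairs $(X_k,Y_k)$ are independent across questions. Pair $k$ has a symmetric distribution $P_k$ with marginal $\pi_k$, and we write $P=P_1\otimes\cdots\otimes P_d$. Places are independent and identically distributed.

There are $T$ places and $N=2T$ agents. Each agent $a$ chooses a *strategy* $F_a$, where $F_a(r\mid x)$ is the probability of reporting $r\in[n]^d$ on signals $x\in[n]^d$. We view $F_a$ as a column-stochastic matrix. The agents are then seated uniformly at random, two to a place, and each completes one form.

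An agent can thus tell the questions apart and combine her signals in any way. She cannot condition on the identity of her place or partner, or on her partner's signals. Agents may coordinate their choice of strategies beforehand. Shared randomness is covered by conditioning on it.

A strategy *skips* question $k$ if it does not depend on $x_k$, so that no effort is spent on that question. A profile $\mathbf F=(F_1,\dots,F_N)$ is *symmetric* if all its strategies are equal. Let $E(\mathbf F)$ be the expected payment, averaged over agents, and let $\mathbb I$ be the truthful profile.

A *relabeling* of a form permutes the questions and permutes the signals within each question. If $R^a$ is the report of agent $a$ on signals $X$, define the fraction of false answers as

$$\operatorname{err}(\mathbf F)=\min_{\text{relabelings }g}\ \frac1{Nd}\sum_{a=1}^N\sum_{k=1}^d\Pr\big[R^a_k\ne g(X)_k\big].$$

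**Definition 2.1 (Strong Truthful).** A mechanism is *strong truthful with margin $\kappa>0$* if $E(\mathbb I)-E(\mathbf F)\ge\kappa\operatorname{err}(\mathbf F)$ for every profile $\mathbf F$.

**Definition 2.2 (Informed Truthful).** A mechanism is *informed truthful* on a class of profiles if $E(\mathbb I)\ge E(\mathbf F)$ throughout the class, strictly whenever all agents skip some question with $P_k\neq\pi_k\pi_k^\top$.

A mechanism is *detail-free* if it does not know $P$. Ties with relabelings are then unavoidable, because a common relabeling turns truthful play under one distribution into truthful play under another, and vice versa.

### 2.1 Delta Matrices

For a symmetric distribution $Q$ with marginal $\pi$, let $\Delta(Q)=Q-\pi\pi^\top$, and put $\Delta_k=\Delta(P_k)$. We assume that each $\Delta_k$ is positive semidefinite. This holds whenever signals are conditionally i.i.d. given the state of the place, since $\Delta_k$ is then the covariance matrix of the conditional signal distribution. We also assume that all entries of each $P_k$ are at least a known $\gamma>0$.

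**Example 1 (CAH rewards faked answers).** Take three questions with uniform $\pm1$ signals and correlations $\mathbb E[X_kY_k]=0.8,\ 0.8,\ 0.2$. Here CAH pays for agreement on a random bonus question, and subtracts agreement between one agent's answer to a second question and the other agent's answer to the third. Truthful agents earn $(0.8+0.8+0.2)/6=0.30$.

Now let both agents skip question 3 and report the product of their first two signals. They earn $(0.8+0.8+0.64)/6>0.37$. Any two answers to different questions are still independent and uniform, so checking their correlation reveals nothing.

The deviation does leave a trace. Whether the agents agree on question 3 is now correlated with whether they agree on question 1.

## 3 The Correlated Agreement with Variance Penalty (CAV) Mechanism

A *score* $W(r,r')$ is a symmetric function of two reports. Call it *admissible* if $u^\top Wu\ge0$ for every vector $u$ whose entries sum to zero. If $s_1,\dots,s_d$ are admissible scores for single questions, then $\sum_k s_k(r_k,r'_k)$ is an admissible score for forms. With $\langle\cdot,\cdot\rangle$ denoting the entrywise inner product, define

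$$V(W;Q)=2\langle W,\Delta(Q)\rangle-\operatorname{Var}_Q(W),\qquad J(Q)=\sup_{W\text{ admissible}}V(W;Q).$$

The first term of $V$ is the familiar bonus minus penalty. The second is the new ingredient.

The supremum $J(P_k)$ is attained by a score with entries at most $2/\gamma$ in absolute value. Indeed, we may center $s$ under $P_k$. Since $\sum_{i,j}\Delta_k(i,j)^2/P_k(i,j)\le1/\gamma$, Cauchy–Schwarz shows that $V(s;P_k)\ge0$ forces $\operatorname{Var}(s)\le4/\gamma$. Also, taking $s$ to be a multiple of the identity matrix gives

$$J(P_k)\ge4(\operatorname{tr}\Delta_k)^2,$$

which is positive unless $\Delta_k=0$.

> **Algorithm 1: CAV mechanism**
>
> **Require:** $P_1,\dots,P_d$, forms $r_1,r_1'$ from one place and $r_2,r_2'$ from another.
> 1. For each $k$, choose an admissible $s_k$ with $|s_k|\le2/\gamma$ that attains $J(P_k)$.
> 2. Let $W(r,r')=\sum_ks_k(r_k,r_k')$.
> 3. Pay each of the four agents
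> $$W(r_1,r_1')+W(r_2,r_2')-W(r_1,r_2')-W(r_2,r_1')-\tfrac12\big(W(r_1,r_1')-W(r_2,r_2')\big)^2 .$$

If everyone plays $F$, the reports $(R,R')$ at a place have distribution $FPF^\top$, and the expected payment is $V(W;FPF^\top)$.

For $S\subseteq[d]$, let $\Delta_S$ be the tensor product with factor $\Delta_k$ for $k\in S$ and $\pi_k\pi_k^\top$ for $k\notin S$. Then $P=\sum_S\Delta_S$. All our positive results rest on the following inequality.

**Lemma 1.** *Let $W$ be any admissible score on forms and $F$ any strategy. For $S\ne\emptyset$, put $a_S=\langle W,F\Delta_SF^\top\rangle$. Then $a_S\ge0$, and*

$$V(W;FPF^\top)\ \le\sum_{k\text{ not skipped by }F}J(P_k)\ -\ 2\sum_{|S|\ge2}a_S .$$

*Proof.* Let $M$ be positive semidefinite with zero row sums. Then so is $FMF^\top$, because $F^\top\mathbf 1=\mathbf 1$. Its spectral decomposition and the admissibility of $W$ give

$$\langle W,FMF^\top\rangle\ge0.\tag{1}$$

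In particular $a_S\ge0$. Moreover $\langle W,\Delta(FPF^\top)\rangle=\sum_{S\ne\emptyset}a_S$.

Let $P_{-k}=\bigotimes_{l\ne k}P_l$, which is positive semidefinite, and define

$$\bar s_k(i,j)=\mathbb E[W(R,R')\mid X_k=i,\,Y_k=j].$$

For every $n\times n$ matrix $Z$ we have $\langle\bar s_k,Z\rangle=\langle W,F(Z\otimes P_{-k})F^\top\rangle$, with $Z$ in position $k$. Taking $Z=uu^\top$ with $\sum_iu_i=0$ and using (1) shows that $\bar s_k$ is admissible. Taking $Z=\Delta_k$ gives $\langle\bar s_k,\Delta_k\rangle=\sum_{S\ni k}a_S$.

The pairs $(X_k,Y_k)$ are independent. Hence the centered variables $\bar s_k(X_k,Y_k)$ are projections of $W(R,R')$ onto mutually orthogonal subspaces, and $\operatorname{Var}(W)\ge\sum_k\operatorname{Var}(\bar s_k)$. Together these facts give

$$V(W;FPF^\top)\le\sum_kV(\bar s_k;P_k)-2\sum_{S\neq\emptyset}(|S|-1)\,a_S .$$

Finally, $V(\bar s_k;P_k)\le J(P_k)$. If $F$ skips $k$, then $\bar s_k$ is constant and $V(\bar s_k;P_k)=0$. ∎

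### 3.1 Informed Truthfulness

**Theorem 2.** *Under the assumptions of Section 2, CAV has payments of size $O(d^2/\gamma^2)$, and truthful reporting is an equilibrium. For every symmetric profile with strategy $F$,*

$$E(\mathbb I)-E(\mathbf F)\ge\sum_{k\text{ skipped by }F}J(P_k).$$

*In particular, CAV is informed truthful on symmetric profiles.*

*Proof.* By independence, $E(\mathbb I)=\sum_kV(s_k;P_k)=\sum_kJ(P_k)$, so the inequality follows from Lemma 1. The bound on payments follows from $|W|\le2d/\gamma$.

The expected payment is multilinear in the four strategies, and random seating makes it symmetric in them. Suppose each agent independently plays $F$ with probability $t$ and is otherwise truthful. The derivative of the expected payment at $t=0$ is four times the gain from a unilateral deviation to $F$. These profiles are symmetric, so the derivative is at most zero. ∎

### 3.2 Strong Truthfulness

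In this subsection and the next, signals lie in $\{0,1\}$.

**Condition 1.** For every $k$, all four entries of $P_k$ are at least $\gamma$, and $\operatorname{Cov}(X_k,Y_k)\ge\gamma$.

Thus each question has some noise and carries some information. The questions may otherwise differ arbitrarily.

Lemma 1 charges for answers that mix several signals. We spend this slack on a second term, which forces each answer to follow a single signal. Let $Q$ be any symmetric distribution of a pair of forms $(R,R')$, with marginal $Q_k$ on question $k$. Write $z^\circ=\max(z,\gamma/2)$ and set

$$\delta_k=\operatorname{Cov}_Q(R_k,R'_k),\qquad v_{kl}=\operatorname{Cov}_Q(R_k,R_l),$$

$$s_k(i,j)=\frac{(-1)^{i+j}\,\delta_k^\circ}{Q_k(i,j)^\circ},\qquad w_k=\frac{\delta_k^\circ}{(v_{kk}^\circ)^2}.$$

Now define

$$\Phi(Q)=V\Big(\sum_ks_k;\,Q\Big)+\gamma^2\Big(2\sum_kw_k\delta_k-\sum_{k,l}w_kw_lv_{kl}^2\Big).\tag{2}$$

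This function does not involve $P$. It depends only on the marginals of $Q$ on pairs of questions, and it is invariant under relabeling.

**Theorem 3.** *If the questions are independent and satisfy Condition 1, then every strategy $F$ satisfies*

$$\Phi(P)-\Phi(FPF^\top)\ \ge\ \frac{\gamma^{11}}{42}\,d\,\operatorname{err}(F),$$

*where $\operatorname{err}(F)$ refers to the symmetric profile.*

*Proof.* See Appendix A.1. ∎

### 3.3 Combining CAV with Estimation

Algorithm 2 evaluates $\Phi$ on the reports themselves. Following the naming in Mandal et al., we call this recomputed version CAVR.

> **Algorithm 2: CAVR mechanism**
>
> **Require:** $\gamma$, and forms $r_t,r_t'$ from places $t=1,\dots,T$.
> 1. Let $\hat Q$ be the empirical distribution of the $2T$ pairs $(r_t,r_t')$ and $(r_t',r_t)$.
> 2. Pay every agent $\Psi(\hat Q)$, where $\Psi(Q)$ is $\frac12+\frac\gamma d\Phi(Q)$ truncated to $[0,1]$.

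The mechanism uses $O(Nd^2)$ arithmetic operations.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $N\ge(d/\gamma)^C$ be even. For all independent binary questions that satisfy Condition 1, and every profile $\mathbf F$, CAVR satisfies*

$$E(\mathbb I)-E(\mathbf F)\ \ge\ \frac{\gamma^{12}}{84}\operatorname{err}(\mathbf F).$$

*Hence truthful reporting is a strict equilibrium, and it pays every agent strictly more than any profile other than a common relabeling.*

*Proof.* See Appendix A.2. ∎

There is no additive error. The loss in Theorem 3 is linear in the rate of false answers, and we show that the effect of sampling on the comparison also vanishes linearly in that rate. The margin has the best possible order in $d$, since payments lie in $[0,1]$. Also, a skipped signal is guessed wrongly with probability at least $2\gamma$. Skipping a fraction $\varphi$ of all agent–question pairs therefore forces $\operatorname{err}\ge2\gamma\varphi$.

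A lone deviator affects the common payment only by order $1/N$. Zero-sum transfers restore a constant individual incentive. For an agent $a$, let $a'$ be her partner and let $a^+$ occupy the same seat at the next place, cyclically. Let $b_a$ be the fraction of questions on which $a$ agrees with $a'$, minus the fraction on which she agrees with $a^+$. This is the score of Dasgupta and Ghosh (2013).

Add $b_a-b_{a^+}$ to the payment of $a$. The transfers sum to zero, so $E(\cdot)$ is unchanged, and $a$ cannot affect $b_{a^+}$. Against truthful peers, a false answer to question $k$ on signals $x$ lowers the conditional mean of $b_a$ by $2\operatorname{Cov}(X_k,Y_k)/(d\,\pi_k(x_k))$. A lone deviator thus loses at least $2\gamma$ times her own expected fraction of false answers.

### 3.4 Cross-Correlated Questions

Mandal et al. note that some questions are related, such as whether a restaurant serves wine and whether it serves alcohol. Lemma 1 gives an approximate guarantee when related questions fall into small groups, even if the groups are unknown.

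Let $\mathcal W$ consist of the scores $\sum_{G\subseteq[d],\,|G|\le b}s_G$, where $s_G$ is an admissible score on the questions in $G$ with $|s_G|\le2/\gamma$.

**Theorem 5.** *Let $n\ge2$. Suppose the questions split into independent groups of size at most $b$. Suppose each group's distribution $P_G$ has entries at least $\gamma$ and a positive semidefinite delta matrix. Pay every agent $\max_{W\in\mathcal W}V(W;\hat Q)$. If $N\ge(nd)^{Cb}/(\gamma^4\varepsilon^2)$, for an absolute constant $C$, then every profile satisfies*

$$E(\mathbb I)-E(\mathbf F)\ge\sum_{G\text{ skipped entirely by all agents}}J(P_G)-\varepsilon .$$

*Proof.* See Appendix A.3. ∎

The case $b=1$ is a detail-free, approximate version of Theorem 2 that covers asymmetric profiles. For $b>1$, the theorem rewards effort on each group, but makes no claim about each question within a group.

Some restriction on cross-correlation is necessary. The next argument is a collision bound in the spirit of Gao et al. (2019) and McAllester and Stratos (2020).

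**Proposition 6.** *There are $d$ cross-correlated binary questions, each satisfying Condition 1 with $\gamma=1/8$, with the following property. For every mechanism on $T$ places with payments in $[0,1]$, some symmetric profile skips question $d$ and loses at most $T^22^{1-d}$. The same conclusion holds for independent questions if the first $d-1$ may be noiseless.*

*Proof.* A place has independent uniform signs $\omega_1,\dots,\omega_d$. An agent sees $\omega_k\nu$ for $k<d$ and $\omega_d\nu'$, where $\nu,\nu'$ are her own independent signs of mean $1/\sqrt2$. Both agents at a place can compute the same uniform string $(x_1x_k)_{1<k<d}$.

Let the agents fix a uniformly random table from such strings to signs. Each answers the first $d-1$ questions truthfully, and answers question $d$ with the table entry times a fresh copy of $\nu'$. Two places share a string with probability at most $T^22^{1-d}$. Otherwise the last answers have exactly their truthful conditional distribution. Some fixed table does at least as well as the average. For the last claim, set $\nu=1$. ∎

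## 4 A Lower Bound for Small Teams

CA, CAH and the determinant mechanism all score a fixed pair of agents across many tasks. We show that no such design can match Theorem 4.

In this section a team of $q\ge2$ agents visits all $T$ places. Each agent uses one strategy at every place. The mechanism may know the distribution of all signals, and its payments lie in $[0,1]$.

**Theorem 7.** *Let $j\ge2$ be an integer with $(2j^2)^6\le d-1$. There are $d$ independent binary questions, with conditionally i.i.d. signals and satisfying Condition 1 with $\gamma=1/(70qj^2)$, with the following property. Every mechanism admits a profile $\mathbf F$ in which all agents skip question $d$ and*

$$E(\mathbb I)-E(\mathbf F)\le2(qT)^2(d-1)^{-j/6}.$$

*Proof.* See Appendix A.4. ∎

The skipped signal is uniform, so $\operatorname{err}(\mathbf F)\ge1/(2d)$. A margin of $\kappa$ therefore requires

$$qT\ge\sqrt{\kappa/(4d)}\;(d-1)^{j/12}.$$

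For fixed $q$, the exponent grows like $\gamma^{-1/2}$. Taking $j$ as large as allowed gives $\gamma=\Theta(d^{-1/6})$, and any inverse-polynomial margin then requires $T\ge\exp(\Omega(d^{1/12}))$. A crowd handles the same instance with polynomially many forms.

The difference comes from the signs of the terms $a_S$. Two agents with different strategies can make some of these terms negative, and can cancel the trace seen in Example 1 to high order. In a randomly paired crowd, both sides of a pair play nearly the same average strategy.

## 5 Conclusions

For independent, noisy and informative yes/no questions, truthfulness need not rest on an assumption that agents treat the questions separately. A variance penalty gives exact strong truthfulness against all cross-question strategies, with a crowd of polynomial size and no knowledge of the distributions beyond $\gamma$. A fixed team cannot achieve this with polynomially many places.

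We have not optimized the exponents, which are too large for direct use, and the smallest sufficient crowd is unknown. It also remains open to extend the exact, detail-free guarantee to more than two signals and to correlated groups of questions.

## References

Agarwal, A.; Mandal, D.; Parkes, D. C.; and Shah, N. 2017. Peer prediction with heterogeneous users. *EC*.

Aznag, A.; Bowers, R.; Cummings, R.; Hartline, J.; vonAllmen, M.; and Waggoner, B. 2026. Sample complexity of peer prediction. arXiv:2608.16838.

Beigi, S., and Gohari, A. 2015. On the duality of additivity and tensorization. arXiv:1502.00827.

Dasgupta, A., and Ghosh, A. 2013. Crowdsourced judgement elicitation with endogenous proficiency. *WWW*.

Friedgut, E.; Kalai, G.; and Naor, A. 2002. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics* 29.

Frongillo, R. 2026. Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618.

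Gao, X. A.; Wright, J. R.; and Leyton-Brown, K. 2019. Incentivizing evaluation with peer prediction and limited access to ground truth. *Artificial Intelligence* 275.

Hájek, J. 1968. Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics* 39.

Kamble, V.; Shah, N.; Marn, D.; Parekh, A.; and Ramchandran, K. 2015. The square root agreement rule for incentivizing truthful feedback on online platforms. arXiv:1507.07045.

Kong, Y. 2020. Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*.

Kong, Y. 2026. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225.

Kong, Y., and Schoenebeck, G. 2018. Eliciting expertise without verification. *EC*.

Kong, Y., and Schoenebeck, G. 2019. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM TEAC* 7.

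Mandal, D.; Leifer, M.; Parkes, D. C.; Pickard, G.; and Shnayder, V. 2016. Peer prediction with heterogeneous tasks. arXiv:1612.00928.

McAllester, D., and Stratos, K. 2020. Formal limitations on the measurement of mutual information. *AISTATS*.

Miller, N.; Resnick, P.; and Zeckhauser, R. 2005. Eliciting informative feedback: The peer-prediction method. *Management Science* 51.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Radanovic, G.; Faltings, B.; and Jurca, R. 2016. Incentives for effort in crowdsourcing using the peer truth serum. *ACM TIST* 7.

Schoenebeck, G., and Yu, F.-Y. 2021. Learning and strongly truthful multi-task peer prediction: A variational approach. *ITCS*.

Shnayder, V.; Agarwal, A.; Frongillo, R.; and Parkes, D. C. 2016. Informed truthfulness in multi-task peer prediction. *EC*.

Wang, L., et al. 2019. An efficient approach to informative feature extraction from multimodal data. *AAAI*.

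Witsenhausen, H. S. 1975. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28.

Yu, F.-Y., and Zhang, Y. 2026. Speakeasy: Auditing cheap signals in peer prediction. arXiv:2612.31719.

Zhang, Y., and Schoenebeck, G. 2023. Multitask peer prediction with task-dependent strategies. *WWW*.

## Appendix

### A.1 Proof of Theorem 3

Let $\xi_l$ be $X_l$ standardized to mean 0 and variance 1, and let $\rho_l$ be the correlation coefficient of $X_l$ and $Y_l$. Since $\operatorname{Var}(X_l)=\operatorname{Cov}(X_l,Y_l)+P_l(0,1)\le1/4$, Condition 1 gives $\gamma\le1/8$ and $4\gamma\le\rho_l\le1$.

We need a biased version of the Friedgut–Kalai–Naor theorem. We include the standard hypercontractive proof, so as to cover randomized reports.

**Lemma 8.** *Let $R\in\{0,1\}$ be jointly distributed with $X$. Let $\eta$ be its squared $L^2$ distance from the span of $1,\xi_1,\dots,\xi_d$. Then some $\chi\in\{0,1\}\cup\{X_l,1-X_l:l\in[d]\}$ satisfies $\Pr[R\ne\chi]\le2600\,\eta/\gamma^3$.*

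*Proof.* Let $Z=2R-1$, and let $L=a_0+\sum_la_l\xi_l$ be its projection on the span. Put $\theta=\mathbb E(Z-L)^2=4\eta$. We may assume $\theta\le1/4$, as otherwise the claim is trivial. The function $\Gamma=L^2-1=(L-Z)(L+Z)$ satisfies $\|\Gamma\|_1\le2\sqrt\theta$.

A polynomial $\Gamma$ of degree at most two in independent variables, whose outcomes all have probability at least $\gamma$, satisfies $\|\Gamma\|_4\le3\gamma^{-1/2}\|\Gamma\|_2$ (O'Donnell 2014, Theorem 10.21). Combining this with Hölder's inequality $\|\Gamma\|_2^3\le\|\Gamma\|_1\|\Gamma\|_4^2$ gives

$$\|\Gamma\|_2^2\le324\,\theta/\gamma^2 .$$

We have $\xi_l^2=1+\beta_l\xi_l$ with $|\beta_l|\le\gamma^{-1/2}$. So $\Gamma$ has coefficient $2a_la_m$ on $\xi_l\xi_m$, and coefficient $a_l(2a_0+\beta_la_l)$ on $\xi_l$. Let $\alpha=\sum_{l\ge1}a_l^2$, and suppose $a_1^2$ is its largest term. There are two cases.

- If $\alpha\ge\gamma/4$, the quadratic coefficients give $\|\Gamma\|_2^2\ge2\alpha(\alpha-a_1^2)\ge\frac\gamma2(\alpha-a_1^2)$.
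- If $\alpha<\gamma/4$, then $a_0^2=1-\theta-\alpha\ge1/2$ and $|\beta_la_l|\le1/2$. The linear coefficients give $\|\Gamma\|_2^2\ge\alpha/2$.

In both cases $\alpha-a_1^2\le648\,\theta/\gamma^3$. Hence $\mathbb E(Z-a_0-a_1\xi_1)^2\le649\,\theta/\gamma^3$. This bounds the probability that $Z$ differs from the sign of $a_0+a_1\xi_1$. ∎

Now fix $F$, and evaluate all quantities in (2) at $Q=FPF^\top$. The truncations ensure that

$$8\gamma\le w_k\le\gamma^{-2},\qquad c_k:=s_k(0,0)-2s_k(0,1)+s_k(1,1)\ge4\delta_k^\circ\ge\gamma^2w_k.\tag{3}$$

In particular, each $s_k$ is admissible.

**Step 1: the loss bounds a distance between operators.** Write $\rho^S=\prod_{l\in S}\rho_l$ and $f_k(S)=\mathbb E[R_k\prod_{l\in S}\xi_l]$. We have

$$\Delta_l(i,j)=\rho_l\,\pi_l(i)\pi_l(j)\,\xi_l(i)\xi_l(j).$$

So for $S\ne\emptyset$, the marginal of $F\Delta_SF^\top$ on question $k$ has entries $(-1)^{i+j}\rho^Sf_k(S)^2$. Put $\nu_k=\sum_{|S|\ge2}\rho^Sf_k(S)^2$. For the score $\sum_ks_k$, it follows that

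$$\sum_{|S|\ge2}a_S=\sum_kc_k\nu_k,\qquad \delta_k=\sum_l\rho_lf_k(\{l\})^2+\nu_k .$$

Work in the Hilbert space of mean-zero functions of $(X,R)$, and write $uu^*$ for the operator $z\mapsto\langle u,z\rangle u$. Let $\tilde R_k=R_k-\mathbb ER_k$, and define

$$M=\sum_kw_k\tilde R_k\tilde R_k^*,\qquad A=\sum_l\rho_l\,\xi_l\xi_l^*,\qquad\mathcal L=\|M-A\|_{\mathrm F}^2 .$$

The bracket in (2) equals

$$2\langle M,A\rangle-\|M\|_{\mathrm F}^2+2\sum_kw_k\nu_k=\sum_l\rho_l^2-\mathcal L+2\sum_kw_k\nu_k .$$

At $Q=P$ no truncation is active, and the scores are $s_k^*=\Delta_k/P_k$ entrywise. Any score $s$ satisfies $\langle s,\Delta_k\rangle=\operatorname{Cov}_{P_k}(s,s^*_k)$, so $s_k^*$ attains $J(P_k)$. Therefore

$$\Phi(P)=\sum_k\big(J(P_k)+\gamma^2\rho_k^2\big),\qquad J(P_k)=\sum_{i,j}\frac{\Delta_k(i,j)^2}{P_k(i,j)}\le\frac1{4\gamma}.\tag{4}$$

Lemma 1 and (3) now give

$$\Phi(P)-\Phi(Q)\ge\gamma^2\mathcal L+2\sum_k(c_k-\gamma^2w_k)\nu_k\ge\gamma^2\mathcal L.\tag{5}$$

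**Step 2: each answer follows at most one signal.** Let $\Pi$ project onto the orthogonal complement of $\xi_1,\dots,\xi_d$, and put $\eta_k=\|\Pi\tilde R_k\|^2$. The operator $M$ has rank at most $d$. Write $M=\sum_{i=1}^d\mu_iu_iu_i^*$ with orthonormal $u_i$ and $\mu_i\ge0$. Then

$$\sum_kw_k\eta_k=\operatorname{tr}(\Pi M)=\sum_i\mu_i\|\Pi u_i\|^2 .$$

Since $\Pi A=0$, we have $\sum_i\mu_i^2\|\Pi u_i\|^2=\|\Pi M\|_{\mathrm F}^2\le\mathcal L$. So the terms with $\mu_i\ge2\gamma$ contribute at most $\mathcal L/(2\gamma)$.

By the Hoffman–Wielandt inequality, the sorted eigenvalues of $M$ and $A$ are at squared Euclidean distance at most $\mathcal L$. The top $d$ eigenvalues of $A$ are at least $4\gamma$, so at most $\mathcal L/(4\gamma^2)$ of the $\mu_i$ are below $2\gamma$. These terms also contribute at most $\mathcal L/(2\gamma)$.

By (3), $\sum_k\eta_k\le\mathcal L/(8\gamma^2)$. Lemma 8 then supplies $\chi_1,\dots,\chi_d$ whose errors $\epsilon_k=\Pr[R_k\ne\chi_k]$ satisfy

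$$\sum_k\epsilon_k\le325\,\mathcal L/\gamma^5 .$$

**Step 3: almost every signal is used.** Let $U$ be the set of $l$ such that no $\chi_k$ depends on $X_l$. For $l\in U$ we have $\langle\xi_l,\tilde R_k\rangle=\mathbb E[\xi_l(R_k-\chi_k)]$. By Bessel's inequality, the numbers $m_l=\langle\xi_l,M\xi_l\rangle\ge0$ satisfy $\sum_{l\in U}m_l\le\sum_kw_k\epsilon_k$. Since $\rho_l^2\le(m_l-\rho_l)^2+2m_l$,

$$16\gamma^2|U|\le\mathcal L+2\gamma^{-2}\sum_k\epsilon_k\le651\,\mathcal L/\gamma^7 .$$

For each $l\notin U$, keep one index $k$ with $\chi_k\in\{X_l,1-X_l\}$. Match the remaining $|U|$ indices arbitrarily to the signals in $U$. This defines a relabeling, and so

$$d\operatorname{err}(F)\le|U|+\sum_k\epsilon_k\le42\,\mathcal L/\gamma^9 .$$

Together with (5), this proves the theorem. ∎

### A.2 Proof of Theorem 4

For a profile $\mathbf F$, let $\bar F=\frac1N\sum_aF_a$ and $\bar Q=\bar FP\bar F^\top$. Note that $\operatorname{err}(\mathbf F)=\operatorname{err}(\bar F)$.

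**Lemma 9.** *For any signal alphabet, any profile, and any family $\mathcal C$ of events on pairs of forms,*

$$\mathbb E\max_{H\in\mathcal C}|\hat Q(H)-\bar Q(H)|\le\sqrt{14|\mathcal C|/N}.$$

*Proof.* Write $\hat Q(H)-\bar Q(H)=\frac1T\sum_tZ_t$, where $Z_t\in[-1,1]$ depends on the reports at place $t$. Fix $t\ne u$. If the strategies in the four seats at these places were drawn from the profile with replacement, then $\mathbb E[Z_tZ_u]$ would be zero. Drawing without replacement changes their distribution by at most $6/N$ in total variation, so $\mathbb E[Z_tZ_u]\le12/N$.

The second moment of $\hat Q(H)-\bar Q(H)$ is thus at most $1/T+12/N=14/N$. Sum over $H$ and apply Jensen's inequality. ∎

Let $\mathcal C$ consist of the events that fix both agents' answers on one or two questions, and write $\|\mu\|=\max_{H\in\mathcal C}|\mu(H)|$. Since $|\mathcal C|\le16d^2$,

$$\mathbb E\|\hat Q-\bar Q\|\le15d/\sqrt N.\tag{6}$$

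**Properties of $\Psi$.** Let $e=\operatorname{err}(\mathbf F)$ and $\kappa=\gamma^{12}/42$. By (4), $\Psi(P)\in[0.5,0.76]$. Theorem 3 and $\kappa e\le1/2$ give

$$\Psi(\bar Q)\le\Psi(P)-\kappa e.\tag{7}$$

The function $\Phi$ is a sum of $O(d^2)$ terms. Each is built from $O(1)$ probabilities of events in $\mathcal C$, using $O(1)$ arithmetic operations and truncations $z\mapsto z^\circ$. Every divisor is a truncated quantity. Hence $\Psi$ is Lipschitz on symmetric distributions, with constant $(d/\gamma)^{O(1)}$.

Within some distance $r=(d/\gamma)^{-O(1)}$ of $P$, no truncation is active. There $\Psi$ is a rational function whose first and second derivatives are bounded by $(d/\gamma)^{O(1)}$. Let $\Lambda$ be its derivative at $P$.

It follows that some $B\le(d/\gamma)^{O(1)}$ bounds both the Lipschitz constant and the norm of $\Lambda$, and satisfies

$$|\Psi(Q')-\Psi(Q)-\Lambda(Q'-Q)|\le B\,\|Q'-Q\|\big(\|Q'-Q\|+\|Q-P\|\big)\tag{8}$$

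for all symmetric distributions $Q,Q'$. Indeed, use Taylor's theorem when the last factor is at most $r$, and the Lipschitz bound otherwise.

Put $e_0=\kappa/(32Bd^2)$. Since $d/\gamma\ge8$, we can choose $C$ so that

$$\sqrt N\ge\max\{60Bd/(\kappa e_0),\ 184Bd^2/\kappa\}.$$

**Large deviations: $e\ge e_0$.** Apply (6) to both $\mathbf F$ and $\mathbb I$, and use (7):

$$E(\mathbf F)-E(\mathbb I)\le-\kappa e+30Bd/\sqrt N\le-\kappa e/2 .$$

**Small deviations: $e<e_0$.** Because $\Psi$ is invariant under relabeling, we may assume that the identity attains the minimum in $\operatorname{err}$. Let $\hat P$ be the symmetrized empirical distribution of the true signals, so that $\mathbb E\hat P=P$ and $E(\mathbb I)=\mathbb E\Psi(\hat P)$.

Let $K$ be the number of agents whose form differs from their signals. Put $\epsilon=\mathbb EK/N$, so that $\epsilon\le de$. Then $\|\hat Q-\hat P\|\le K/T$. We need three estimates.

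First, given the seating, $K$ has mean $N\epsilon$ and is a sum of independent variables in $[0,2]$, one per place. Therefore

$$\mathbb E(K/T)^2\le4\epsilon^2+8\epsilon/N .$$

Second, replacing the signals at one place by an independent copy moves $\hat P$ by at most $1/T$. It also makes $\hat P$ independent of the reports at that place. Writing $K$ as a sum over seats and using (6) for the truthful profile,

$$\mathbb E\big[(K/T)\,\|\hat P-P\|\big]\le2\epsilon\big(15d/\sqrt N+2/N\big)\le34d\epsilon/\sqrt N .$$

Third, $\bar Q=(1-\frac1N)\,\mathbb E\hat Q+\frac1NQ^{=}$, where $Q^{=}=\frac1N\sum_aF_aPF_a^\top$. Each of $\mathbb E\hat Q$ and $Q^{=}$ is within $2\epsilon$ of $P$, by a union bound over the two forms. Hence

$$\|\bar Q-P\|\le2\epsilon,\qquad\|\bar Q-\mathbb E\hat Q\|\le4\epsilon/N .$$

Apply (8) first to $(Q',Q)=(\hat Q,\hat P)$ and then to $(\bar Q,P)$. This gives

$$\begin{aligned}
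E(\mathbf F)-E(\mathbb I)&\le\Lambda(\mathbb E\hat Q-P)+B\big(4\epsilon^2+8\epsilon/N+34d\epsilon/\sqrt N\big)\\
&\le\Psi(\bar Q)-\Psi(P)+B\big(8\epsilon^2+46d\epsilon/\sqrt N\big)\\
&\le-e\big(\kappa-8Bd^2e-46Bd^2/\sqrt N\big)\ \le\ -\kappa e/2 .
\end{aligned}$$

This proves the inequality. The remaining claims follow because all agents receive the same payment, and $\operatorname{err}$ vanishes only when they all use the same relabeling. ∎

### A.3 Proof of Theorem 5

Let $\Theta(Q)=\max_{W\in\mathcal W}V(W;Q)$. Regard each group as one question; the proof of Lemma 1 does not require equal alphabets. Every $W\in\mathcal W$ is admissible, and a group skipped by all agents is skipped by $\bar F$. Hence

$$\Theta(\bar Q)\le\sum_{G\text{ not skipped by all agents}}J(P_G).$$

The sum of optimal scores for the true groups belongs to $\mathcal W$, so $\Theta(P)=\sum_GJ(P_G)$.

Let $\mathcal C$ consist of the $(nd)^{O(b)}$ events that fix both agents' answers on at most $2b$ questions. Each $V(W;Q)$ is a sum of $(nd)^{O(b)}$ monomials of degree at most two in the probabilities of these events, with coefficients $O(\gamma^{-2})$. So $\Theta$ is Lipschitz in the corresponding maximum norm, with constant $(nd)^{O(b)}/\gamma^2$.

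By Lemma 9, $|\mathbb E\Theta(\hat Q)-\Theta(\bar Q)|\le\varepsilon/2$ for every profile. Apply this to $\mathbf F$ and to $\mathbb I$. ∎

### A.4 Proof of Theorem 7

We use $\pm1$ signals. Put

$$D=d-1,\quad z=1-1/j,\quad\rho=z^{1/j},\quad\sigma=1/(11qj^2),\quad\eta=D^{-j/6}.$$

We may assume $qT\eta\le1/4$, since otherwise the claimed bound exceeds 1.

**The instance.** On each of the first $D$ questions, an agent sees a uniform hidden sign times her own independent sign of mean $\sqrt\rho$. Two agents' signals then have correlation $\rho$, and $1/2\le\rho\le1-1/j^2$.

On question $d$, agent $a$ sees the sign of $\sqrt\sigma\,Z_0+\sqrt{1-\sigma}\,Z_a$, where the $Z$'s are independent standard Gaussians. Two agents' signals have correlation $\frac2\pi\arcsin\sigma\in[2\sigma/\pi,\sigma]$.

Uniform bits with correlation $t$ have entries $(1\pm t)/4$ and, as $0/1$ variables, covariance $t/4$. So Condition 1 holds with $\gamma=1/(70qj^2)$.

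**A function that is flat at $0$ and at $\rho$.** Let

$$m(u)=\frac{z-u}{1-zu},\qquad\phi(u)=1-\Big(\frac{m(u)}z\Big)^j=\sum_{i\ge1}c_iu^i .$$

The function $\phi$ is analytic on a neighborhood of the closed unit disk. On the unit circle $|m|=1$ and $|m'|\le2j$. Also $z^{-j}\le4$, so $|\phi'|\le8j^2$ there. Cauchy–Schwarz and Parseval's identity give

$$\sum_i|c_i|\le\frac\pi{\sqrt6}\cdot8j^2\le11j^2.$$

For $t\in[-1,1]$, define

$$h(t)=\sigma\sum_ic_it^{ij},\qquad h_0(t)=(q-1)\,\sigma\sum_i|c_i|\,t^{ij}.$$

Both are at most $|t|^j$ in absolute value. If $|t-\rho|\le D^{-1/3}$, then $|t^j-z|\le jD^{-1/3}$ and $1-zt^j\ge1/j$. Hence $|m(t^j)/z|\le2j^2D^{-1/3}\le D^{-1/6}$. We conclude that

$$\begin{aligned}|h(t)|,\ |h_0(t)|&\le\eta&&\text{if }|t|\le D^{-1/3},\\ |h(t)-\sigma|&\le\eta&&\text{if }|t-\rho|\le D^{-1/3}.\end{aligned}\tag{9}$$

**The deviation.** For $x,y\in\{\pm1\}^D$, let $\tau(x,y)=\langle x,y\rangle/D$. The agents draw in advance a centered Gaussian family $g_a(x)$ with

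$$\mathbb E[g_a(x)g_{a'}(y)]=\begin{cases}h_0(\tau(x,y))&a=a',\\h(\tau(x,y))&a\ne a'.\end{cases}$$

This is a valid covariance. It equals $\sigma\sum_iC_i\otimes\tau^{ij}$, where the $q\times q$ matrix $C_i$ has diagonal entries $(q-1)|c_i|$ and off-diagonal entries $c_i$. Each $C_i$ is positive semidefinite by diagonal dominance, and each entrywise power of $\tau$ is positive semidefinite by the Schur product theorem.

At each place, agent $a$ reports her first $D$ signals $x$ truthfully. She answers question $d$ with the sign of $g_a(x)$ plus fresh Gaussian noise of variance $1-h_0(1)$.

**The reports are almost unchanged.** Consider any two of the $qT$ vectors of first $D$ signals. The mean of their $\tau$ is $\rho$ if they come from the same place, and $0$ otherwise. By Hoeffding's inequality, all these values are within $D^{-1/3}$ of their means, except with probability at most

$$(qT)^2e^{-D^{1/3}/2}\le(qT)^2\eta .$$

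The last step uses $j\le D^{1/12}$ and $\ln D\le3D^{1/4}$.

Condition on signals for which this event holds. Under truthful play, the answers to question $d$ are the signs of a centered Gaussian vector with covariance $\Sigma_0$. This matrix has diagonal $1$, entry $\sigma$ within a place, and entry $0$ across places, so $\Sigma_0\succeq I/2$. Under the deviation, averaged over $g$, they are the signs of a centered Gaussian vector with some covariance $\Sigma$. By (9), $\Sigma$ is within $\eta$ of $\Sigma_0$ in every entry.

The eigenvalues $\lambda_i$ of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I$ therefore satisfy $(\sum_i\lambda_i^2)^{1/2}\le2qT\eta\le1/2$. The Kullback–Leibler divergence between the two Gaussians is

$$\tfrac12\sum_i\big(\lambda_i-\ln(1+\lambda_i)\big)\le\tfrac12\sum_i\lambda_i^2 .$$

By Pinsker's inequality, their total variation distance is at most $qT\eta$.

The full report distributions are thus within $2(qT)^2\eta$ in total variation, and the expected average payments differ by at most this amount. Some realization of $g$ does at least as well as the average. Fixing it gives a profile in which each agent uses one strategy at every place and skips question $d$. ∎
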